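# The Computational Price of Regret in Last Switch Dependent and Recharging Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In last switch dependent (LSD) bandits, the reward of an arm depends on how long it has been rested or repeated, and the learner competes with the best sequence of pulls. We determine how much regret a given amount of computation can buy. With $K$ arms, horizon $T$ and total running time $T^c$, regret $\tilde O(\sqrt T+T^{1-c/(K+1)})$ is achievable. Under the Strong Exponential Time Hypothesis, no learner has a regret exponent below $1-c/(K-3)$. The lower bound persists, with $K-4\sqrt K$ in place of $K-3$, for recharging bandits, whose rewards are monotone in the time since the last pull. In both models, regret $T^{1-\beta}$ with $0<\beta<1/2$ therefore costs time $T^{(1+o(1))\beta K}$ as $K$ grows. We also show that every LSD bandit has a cyclic policy with regret at most $2K+1$ at all horizons, which answers a question of Laforgue et al. (2022).

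## 1 INTRODUCTION

A recommendation changes the value of later ones: users tire of what is repeated and regain interest in what is withheld. Laforgue, Clerici, Cesa-Bianchi and Gilad-Bachrach (2022) modelled these effects with last switch dependent (LSD) bandits. They obtained regret $\tilde O(KT^{3/4})$ against the optimal sequence of pulls. Their learner solves an integer program for every block of pulls, and in practice they replace this step by a heuristic of total cost $O(K^{5/2}T^{9/4})$.

This leaves a basic question open: can an efficient learner compete with the optimal sequence at a good rate? NP-hardness of exact planning does not answer it. A learner may lose $T^{3/4}$ reward, and with a handful of arms it has a long horizon in which to compute.

We show that regret and running time are tied by a continuous trade-off, which we locate up to lower-order terms in $K$ (Table 1). Under any fixed polynomial time budget, the best regret is $T^{1-\Theta(1/K)}$, although $\tilde O(\sqrt T)$ is statistically possible. For instance, under the Strong Exponential Time Hypothesis (SETH), no learner running in time $O(T^{9/4})$ has regret $\tilde O(T^{3/4})$ once $K\ge13$.

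| Class | Necessary under SETH | Sufficient |
|---|---|---|
| LSD, $K\ge5$ | $T^{\beta(K-3)-o(1)}$ | $\tilde O(T+T^{\beta(K+1)})$ |
| Recharging, $K\ge17$ | $T^{\beta(K-4\sqrt K)-o(1)}$ | $\tilde O(T+T^{\beta(K+1)})$ |

*Table 1: Total running time for regret $\tilde O(T^{1-\beta})$, with $0<\beta\le1/2$ and $K$ fixed.*

**Technical contributions.** Our main contribution is the lower bound. Its difficulty is that an arm sees only the gaps between its own pulls, and arms interact only by competing for time slots. We show that $m+3$ such arms can nevertheless simulate any automaton with $m$ bounded counters. The counters then store a truth assignment.

Monotone rewards need a second idea, because a bounded monotone function can enforce a complicated constraint on long gaps only weakly. We run a small, fast automaton on about $2\sqrt K$ arms. The remaining arms serve as a large memory that can err in one direction only, and a checksum detects these errors.

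The upper bound refines the block algorithm of Laforgue et al. so that its estimation error stays $\tilde O(K\sqrt T)$ for all block lengths up to $\sqrt T$. Finally, we prove that an optimal cyclic policy always exists in the long-run sense. The obstacle is thus the cost of finding a good cycle.

**Related works.** Efficient algorithms for these models compete with a fraction of the optimal reward. Kleinberg and Immorlica (2018) give an approximation scheme for concave recharging rewards. For monotone rewards, Simchi-Levi et al. (2021) obtain the ratio $1/4$ and Papadigenopoulos et al. (2022) obtain $1-1/e$. Foussoul et al. (2023) nearly match the latter ratio for monotone LSD bandits. Square-root regret against the optimal sequence is known in models with bounded memory, such as that of Malik et al. (2022).

The hardness results of Basu et al. (2019) and Laforgue et al. (2022) rest on pinwheel scheduling, which was recently proved NP-hard (Kleinberg and Mishra, 2026) and PSPACE-complete (Fotakis et al., 2026). These results, like that of Papadimitriou and Tsitsiklis (1999) for restless bandits, let the number of arms grow. Indeed, pinwheel scheduling is fixed-parameter tractable in the number of tasks (Gąsieniec et al., 2022). For computational barriers in other sequential learning problems, see Kane et al. (2022) and Assos et al. (2026).

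We borrow several ideas:

- Splitting variables into groups and checking one clause at a time is standard in SETH reductions (Pătraşcu and Williams, 2010; Lokshtanov et al., 2011).
- Relative timing serves as memory in timed automata (Haase et al., 2012), where a finite control comes with the model. Fotakis et al. (2026) also use it, with many jobs.
- Detecting one-sided errors by a checksum is due to Berger (1961).
- Replanning only when a count doubles follows Jaksch et al. (2010).
- Anily et al. (1998) proved that cyclic schedules are optimal for a maintenance problem with linear costs.

## 2 LSD BANDITS

Let $\mathcal A$ be a set of $K\ge2$ arms. Each arm $a$ has a state $\tau_a\in\mathbb Z\setminus\{0\}$, equal to $1$ at the first time step. After each step, the state of the pulled arm becomes $\min(\tau_a,0)-1$. The state of every other arm becomes $\max(\tau_a,0)+1$.

**Definition 1.** In an *LSD bandit*, pulling $a$ yields a reward in $[0,1]$ whose mean given the past is $\mu_a(\tau_a)$. The unknown function $\mu_a$ is nondecreasing on the negative integers. The bandit is *recharging* if every $\mu_a$ is nondecreasing everywhere and constant on the negative integers.

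As in Papadigenopoulos et al. (2022), recharging rewards need not be concave. Let $\mathrm{OPT}(T)$ be the largest expected reward of a sequence of $T$ pulls. The regret $R_T$ is $\mathrm{OPT}(T)$ minus the learner's expected reward.

A learner is a randomized RAM program that is given $T$ and reads rewards to $O(\log T)$ bits. Its running time is the total over all $T$ steps. Asymptotic notation may hide a dependence on $K$, except where that dependence is displayed. The notation $\tilde O$ also hides logarithmic factors.

**Definition 2.** For $c>1$, let $\alpha_K(c)$ be the infimum of all $\alpha$ such that some learner with running time $O(T^c)$ has $R_T=O(T^\alpha)$, uniformly over $K$-armed LSD bandits. Define $\alpha^{\nearrow}_K(c)$ in the same way for recharging bandits.

We use the randomized forms of two standard hypotheses (Impagliazzo and Paturi, 2001), through the following consequences for CNF formulas with $N$ variables and $Q$ clauses. Under SETH, for every $\eta<1$, no bounded-error algorithm decides satisfiability in time $2^{\eta N}\mathrm{poly}(N,Q)$. Under the weaker Exponential Time Hypothesis (ETH), this holds for some $\eta>0$.

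**Theorem 1.** *For all $K\ge2$ and $c>1$,*
$$\frac12\le\alpha_K^{\nearrow}(c)\le\alpha_K(c)\le\max\Big\{\frac12,\ 1-\frac{c}{K+1}\Big\}.$$
*Under SETH,*
$$\alpha_K(c)\ge1-\frac{c}{K-3}\quad(K\ge5),\qquad \alpha^{\nearrow}_K(c)\ge1-\frac{c}{K-4\sqrt K}\quad(K\ge17).$$
*Under ETH, the last two bounds hold with $c/\eta$ in place of $c$, for an absolute constant $\eta>0$.*

The bound $1/2$ is the $\Omega(\sqrt{KT})$ lower bound for stationary bandits (Auer et al., 2002), which are a special case of recharging bandits. The conditional bounds follow from Proposition 1, and the upper bound follows from Theorem 3.

In particular, under ETH no learner has running time $f(K)\,\mathrm{poly}(T)$ and regret $g(K)T^{1-\delta}$, for any functions $f,g$ and any $\delta>0$. Our lower bounds hold even if rewards are noiseless and the learner can evaluate the $\mu_a$ freely, so they also apply to planning. They do not cover concave rewards, for which the trade-off remains open.

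We next record a variant of the calibration lemma of Laforgue et al. For a block $B=[a_1\ldots a_d]$, let $r(B\mid\boldsymbol\tau)$ be its expected reward from the state vector $\boldsymbol\tau$. Call a pull *counted* if it is not the first pull of its arm in $B$. Let $\tilde r(B)$ be the expected reward of the counted pulls when $B$ is played from $\mathbf 1$.

**Lemma 1.** *For every $\boldsymbol\tau$, $r(B\mid\boldsymbol\tau)\le\tilde r(B)+K$. If $\tau_{a_1}>0$, the counted pulls occur in the same states as they do from $\mathbf 1$, so that $r(B\mid\boldsymbol\tau)\ge\tilde r(B)$.*

*Proof.* An arm first pulled in a positive state moves to state $-1$, after which its states depend on $B$ only. This applies to every arm other than $a_1$, and to $a_1$ if $\tau_{a_1}>0$.

If $\tau_{a_1}<0$, the counted pulls in the opening run of $a_1$ occur in lower negative states, so they earn no more. After that run, the state of $a_1$ resets to $1$. Finally, the uncounted pulls earn between $0$ and $K$ in total. ∎

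Laforgue et al. showed that cyclic policies are optimal for two arms, and asked whether an optimal cyclic policy exists in general. The state space is infinite, so the usual finite-state argument does not apply directly. For the long-run average reward the answer is yes, in a strong form. Omitted proofs are in Appendix A.

**Theorem 2.** *Every LSD bandit has a periodic sequence of pulls with $R_T\le2K+1$ simultaneously for all $T$.*

### 2.1 Hardness Results

**Proposition 1.** *Consider either LSD bandits with $K\ge5$ and $\kappa=K-3$, or recharging bandits with $K\ge17$ and $\kappa=K-4\sqrt K$. Suppose that a learner for this class has running time $O(T^c)$ and regret $O(T^{1-\beta})$, where $0<\beta\le1\le c$. Then CNF satisfiability can be decided with bounded error in time $2^{cN/(\beta\kappa)}\mathrm{poly}(N,Q)$.*

The reduction passes through two intermediate objects.

**Definition 3.** A *gap system* consists of integers $M$ and $\theta$, and a partition of the arms into *table arms* and *threshold arms*. Each table arm $a$ has a set of allowed gaps $S_a\subseteq\{1,\dots,M-1\}$. The allowed gaps of a threshold arm are the integers $g\ge\theta$. A finite word over $\mathcal A$ is *valid* if:

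1. any two successive occurrences of an arm are at a distance allowed for that arm;
2. any $M$ consecutive letters contain every table arm.

**Lemma 2.** *Suppose we are given a gap system with $K$ arms and an integer $W\ge M$. We are promised that either valid words of all lengths exist, or none of length $W$ exists. An LSD learner with regret $O(T^{1-\beta})$ distinguishes the two cases with bounded error in one simulation of horizon $O(W^{1/\beta})$. A learner for recharging bandits with this regret does so with horizon $O((WM)^{1/\beta})$.*

Write $[V]=\{0,\dots,V-1\}$.

**Definition 4.** A *counter automaton* is a directed multigraph with edge set $E=\{1,\dots,|E|\}$, together with $m$ counters taking values in $[V]$. For each counter $i\in[m]$, an edge $e$ has a guard $G_{e,i}\subseteq[V]$ and an integer increment $\Delta_{e,i}$ with $|\Delta_{e,i}|<V$. Some edges are *marked*.

An *execution* is a walk $e_0,e_1,\dots$ with vectors $v_0,v_1,\dots$ such that $v_{u,i}\in G_{e_u,i}$ and $v_{u+1}=v_u+\Delta_{e_u}$. No initial condition is imposed. The execution is *$(s,n)$-sparse* if any $s+1$ marked steps $u_0<\dots<u_s$ satisfy $u_s-u_0\ge n$.

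The next lemma is the core of the reduction.

**Lemma 3.** *Fix $m\ge2$ and $s\ge0$. From a counter automaton and an integer $n\ge3$, one can construct a gap system with $m+3$ table arms, $s$ threshold arms and $M=O(V|E|^{m+1})$, in time $\tilde O(M)$, such that:*

*(a) if there is an infinite $(s,n)$-sparse execution, there are valid words of all lengths;*

*(b) if there is a valid word of length $(2R+7)M$, where $R\ge1$, there is an $(s,n-2)$-sparse execution of length $R$.*

*Proof of Proposition 1 for LSD bandits.* Take $m=K-3$, $s=0$, $n=3$ and $V=2^{\lceil N/m\rceil}$. Split the variables into $m$ groups, so that counter $i$ encodes an assignment of group $i$.

The automaton has one node per clause, arranged in a cycle. For each clause $q$ and each group $i$, an edge leads from $q$ to the next node. Its only nontrivial guard requires the assignment in counter $i$ to satisfy $q$. All increments are zero and no edge is marked.

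A satisfying assignment gives an infinite execution. Conversely, an execution of length $Q$ gives a satisfying assignment. By Lemma 3, we may therefore apply Lemma 2 with
$$W=(2Q+7)M=2^{N/(K-3)}\mathrm{poly}(Q).$$
The construction and the simulation take time $\tilde O(W^{c/\beta})$. ∎

For recharging bandits this automaton would give only $\kappa=(K-3)/2$, because of the factor $M$ in Lemma 2. We therefore keep the counters small and store the assignment in the timing of the marks.

*Proof of Proposition 1 for recharging bandits.* Set
$$w=\lceil\sqrt K\rceil,\quad b=w-2,\quad m=2b+1,\quad s=K-2w,\quad V=2^{\lceil N/(bs)\rceil},\quad U=V^b.$$
Then $m+3+s=K$. We may assume that $V\ge s$ and $Q\ge2$.

Split the variables into $s$ *pages*, each made of $b$ groups. The $b$ digits in base $V$ of a number $y\in[U]$ then encode an assignment of a page. The counters hold the $b$ digits of a *clock* and the $b+1$ digits of a *checksum*.

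The automaton proceeds in *ticks*, each of which increments the clock modulo $U$. A *segment* consists of $U$ ticks with clock readings $0,\dots,U-1$. A *sweep* consists of $Qs$ segments, indexed lexicographically by a clause $q\in\{1,\dots,Q\}$ and a page $i$. Sweeps follow one another, subject to three rules.

1. Each segment $(q,i)$ has exactly one marked tick. Let $y_{q,i}$ be its clock reading.
2. For each $q$, some $y_{q,i}$, read as an assignment of page $i$, satisfies clause $q$.
3. At every tick strictly before the mark of its segment, the checksum increases by one if $q=1$ and decreases by one if $q=Q$. It is otherwise unchanged. It must be zero at the last tick of a sweep.

These rules can be implemented with $O(Q)$ edges. A node records $(q,i)$ and two bits: whether this segment's mark has been placed, and whether clause $q$ has been certified. An edge specifies:

- the length of the carry in the clock;
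- the length of the carry or borrow in the checksum, if it changes;
- whether the tick is marked and, if so, optionally a clock digit that certifies $q$.

Given these choices, all conditions are guards on single digits and all increments are constants. A segment ends exactly when the carry passes through all $b$ clock digits. We include such an edge only if it respects the rules, and it resets the appropriate bits. The last tick of a segment never precedes its mark, so it leaves the checksum unchanged.

Finally, follow each tick by two unmarked edges with trivial guards and zero increments. Set $n=3sU$ and $R=9QsU$.

Suppose the formula has a satisfying assignment with pages $y_1,\dots,y_s$, and always choose $y_{q,i}=y_i$. The checksum stays below $sU\le V^{b+1}$ and returns to zero in each sweep. Each mark is exactly $n$ steps before the $s$-th next mark. This gives an infinite $(s,n)$-sparse execution.

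Conversely, take an $(s,n-2)$-sparse execution of length $R$. It contains the last tick of some sweep and the whole next sweep. In that next sweep the checksum starts and ends at zero, so
$$\sum_i y_{1,i}=\sum_i y_{Q,i}.$$
Sparsity, applied to the marks from segment $(q,i)$ to segment $(q+1,i)$, gives
$$3(sU+y_{q+1,i}-y_{q,i})\ge3sU-2.$$
By integrality, $y_{q+1,i}\ge y_{q,i}$. Since the two sums agree, $y_{q,i}$ does not depend on $q$. By rule 2, the formula is satisfiable.

We may therefore apply Lemma 2 with $W=(2R+7)M$, for which
$$WM=V^{b+2}\mathrm{poly}(Q)=2^{Nw/(bs)}\mathrm{poly}(Q).$$
It remains to observe that $bs/w=K-2w-2K/w+4\ge K-4\sqrt K$. ∎

## 3 PROPOSED APPROACH

Like `ISI-CombUCB1` of Laforgue et al., our learner plays blocks of length $d$ that maximize an optimistic estimate of $\tilde r$. It differs in what it estimates and in how often it plans.

**Approximation.** An *episode* consists of one extra pull followed by a block, where the extra pull differs from the first arm of the block. By Lemma 1, an episode with block $B$ earns at least $\tilde r(B)$ in expectation.

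Let $\tilde r^*\le d$ be the maximum of $\tilde r$ over blocks of length $d$. Cutting an optimal sequence into blocks gives $\mathrm{OPT}(T)\le\lceil T/d\rceil(\tilde r^*+K)$. With $J=\lfloor T/(d+1)\rfloor$ complete episodes, we obtain
$$\mathrm{OPT}(T)-J\tilde r^*\le\frac{(K+1)T}{d}+2d+K.\tag{1}$$

**Estimation.** We partition the counted pulls of a block into *pieces*. Each piece has a label $f$, which determines a width $w_f$ and a depth $q_f$.

- A counted pull of $a$ in state $q>0$ is a piece with label $(a,+,q)$, width $1$ and depth $q$.
- A maximal run of $\ell+1$ pulls of $a$ contains pulls in states $-1,\dots,-\ell$. Cut these according to the binary expansion of $\ell$, largest power first. A piece of width $w$ then covers the states $-(q-1)w-1,\dots,-qw$ for some odd depth $q$. Its label is $(a,w,q)$.

Labels that agree in their first two entries form a *family*. There are at most $2Kd$ labels and at most $K(2+\log_2d)$ families.

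Let $\nu_f\in[0,w_f]$ be the expected total reward of a piece labelled $f$, and let $n_f(B)$ count such pieces in $B$. Then $\tilde r(B)=\sum_f n_f(B)\nu_f$. Moreover, every family $\mathcal F$ satisfies
$$\sum_{f\in\mathcal F}q_f\,w_f\,n_f(B)\le d.\tag{2}$$
Indeed, a counted pull in state $q>0$ follows its own stretch of $q$ steps in the block during which its arm rests. A run contains at most one piece of each width $w$ in negative states, and it is longer than $qw$ if that piece has depth $q$.

Inequality (2) says that deep pieces are rare. A generic semi-bandit analysis does not use this fact.

**Algorithm 1.** Set $\Lambda=2\log(KT)$. Initialize $N_f=0$ and $U_f=w_f$ for all labels. In each episode:

1. If this is the first episode, or some $U_f$ has been updated since the last planning step, compute a block $B$ maximizing $\sum_f n_f(B)U_f$.
2. Pull an arm different from the first arm of $B$, and then play $B$.
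3. For each piece played, with label $f$, increment $N_f$ and update the empirical mean $\hat\nu_f$. Whenever $N_f$ reaches a power of two, set $U_f=\min\{w_f,\ \hat\nu_f+\sqrt{\Lambda w_f/N_f}\}$.

**Theorem 3.** *For $2\le d\le\sqrt T$, Algorithm 1 can be implemented in total time $\tilde O(T+K^4d^{K+1})$. On every LSD bandit,*
$$R_T\le\frac{(K+1)T}{d}+O\big(K\sqrt T\log^3(KT)\big).$$

Taking $d=\lfloor T^{\min\{1/2,\,c'/(K+1)\}}\rfloor$ and letting $c'$ increase to $c$ gives the upper bound in Theorem 1.

## A TECHNICAL PROOFS

### A.1 Proof of Theorem 2

For nonempty $S\subseteq\mathcal A$, let $F_S(n)$ be the supremum of $r(B\mid\boldsymbol\tau)$ over $B\in S^n$ and all $\boldsymbol\tau$. This sequence is subadditive. Hence $g_S=\lim_nF_S(n)/n$ exists, and $F_S(n)\ge g_Sn$ for all $n$. Write $g=g_{\mathcal A}$.

Let $B$ have length $n$, and let $a$ differ from its first arm. By Lemma 1, repeating $[a,B]$ earns at least $\tilde r(B)$ every $n+1$ steps, so $\tilde r(B)\le g(n+1)$. Applying Lemma 1 again gives
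$$F_{\mathcal A}(n)\le gn+K+1.\tag{3}$$
It thus suffices to find a periodic sequence that earns at least $gT-K$ for every $T$.

Let $S$ be minimal under inclusion with $g_S=g$. If $S=\{a\}$, then $g=\inf_{j\ge1}\mu_a(-j)$, and always pulling $a$ earns at least $g(T-1)$.

Otherwise, by minimality, choose $\ell$ such that $F_{S\setminus\{a\}}(\ell)<g\ell-2K-3$ for all $a\in S$. For each $n$, take $B\in S^n$ and $\boldsymbol\tau$ with $r(B\mid\boldsymbol\tau)\ge gn-1$. Suppose that $\ell$ consecutive pulls of $B$ avoid some $a\in S$. Applying (3) before and after this stretch gives
$$r(B\mid\boldsymbol\tau)<g(n-\ell)+2(K+1)+g\ell-2K-3=gn-1,$$
a contradiction. So every arm of $S$ is both pulled and rested within any $\ell$ steps. After the first $\ell$ steps, the states of these arms lie in $[-\ell,\ell]$.

Consider the finite graph on these state vectors, whose edges are pulls of arms in $S$, weighted by their expected rewards. For every $n>\ell$ it has a walk of length $n-\ell$ and weight at least $gn-1-\ell$. It therefore has a cycle of mean weight at least $g$.

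Start this cycle at a point where the partial sum of the weights minus $g$ is smallest. Its first $T$ pulls, repeating the cycle as needed, then form a block $B$ that earns at least $gT$ from the corresponding state. Lemma 1 gives $r(B\mid\mathbf1)\ge\tilde r(B)\ge gT-K$. ∎

### A.2 Proof of Lemma 2

Define the *gap* of a pull to be $g=1$ in a negative state, and $g=\tau+1$ in a state $\tau>0$. This is the distance to the previous pull of the same arm, with a fictitious pull at time $-1$. Call a pull *bad* if its gap is not allowed. We use the deterministic rewards
$$\frac12+\frac{\min(g,M)}{2M}-\lambda\,\mathbb I\{g\notin S_a\}\quad\text{for a table arm }a,\qquad \frac12\,\mathbb I\{g\ge\theta\}\quad\text{for a threshold arm}.$$

For $\lambda=1/2$, these rewards define an LSD bandit. For $\lambda=1/(2M)$, they are nondecreasing in $g$, since $S_a\subseteq\{1,\dots,M-1\}$. They then define a recharging bandit.

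Let $K'$ be the number of table arms. The *deficit* of a sequence of $T$ pulls is $T/2+K'(T+1)/(2M)$ minus its reward.

Say that a table arm *covers* $t\in\{0,\dots,T\}$ if it is pulled at one of the times $t,\dots,t+M-1$. The number of times covered by an arm equals the sum of $\min(g,M)$ over its pulls. The deficit is therefore exactly the sum of the following charges:

- $\lambda$ for each bad pull of a table arm;
- $1/2$ for each bad pull of a threshold arm;
- $1/(2M)$ for each pair consisting of a table arm and a time that it does not cover.

In a valid word, only first pulls can be bad, and each table arm leaves at most $M$ times uncovered. So if valid words of all lengths exist, some sequence has deficit at most $K$. A learner with regret at most $CT^{1-\beta}$ then has expected deficit at most $(K+C)T^{1-\beta}$.

Now suppose that no valid word of length $W$ exists, and consider $3W$ consecutive steps without a bad pull. Their first $W$ letters must violate condition 2 of Definition 3, so some table arm is absent from $M$ consecutive steps among them. Its next pull would be bad, so it is absent from the rest of the stretch. It thus leaves the middle $W\ge M$ times uncovered, at a charge of at least $1/2$.

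Every stretch of $3W$ steps is therefore charged at least $\lambda$. For $T\ge3W$, every sequence has deficit at least $\lambda T/(6W)$.

Simulate the learner with $T=\lceil(18(K+C)W/\lambda)^{1/\beta}\rceil$, and accept if its deficit is below $\lambda T/(6W)$. In the second case we never accept. In the first case the deficit is nonnegative with mean at most $\lambda T/(18W)$, so by Markov's inequality we accept with probability at least $2/3$. ∎

### A.3 Proof of Lemma 3

Set $k=m+1\ge3$, $K=k+2+s$, and
$$A=2k|E|+1,\qquad D=(k+2)K,\qquad L=10k^2DVA^k,$$
$$M=(k+1)L,\qquad P=2kL-4k,\qquad\theta=(n-1)P-s.$$

**Symbols and templates.** Each step of an execution will be written twice, with labels $e$ and $-e$. The signs orient the word, and they make the contribution of the label to the duration of the step cancel.

For labels in $\pm E$, write $\sigma\to\sigma'$ in two cases:

- $\sigma>0$ and $\sigma'=-\sigma$;
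- $\sigma<0<\sigma'$, and edge $\sigma'$ starts where edge $-\sigma$ ends.

Let $\delta_l(\sigma)=0$ for $\sigma>0$, and $\delta_l(\sigma)=\Delta_{-\sigma,l}$ for $\sigma<0$.

A *symbol* has a type $i\in\{0,\dots,m\}$, a label $\sigma\in\pm E$ and a value $v$. We require $v\in G_{|\sigma|,i}$ if $i<m$, and $v\in\{-mV,\dots,0\}$ if $i=m$. We identify the symbol with the vector $\phi=(\sigma\mathbf e_i\,;v)\in\mathbb Z^k\times\mathbb Z$.

The *templates of class $0$* are the vectors $\psi_0(\sigma)=(\sigma,\dots,\sigma;0)$. For $1\le i\le m$, the *templates of class $i$* are
$$\psi_i(\sigma,\sigma')=\Big(\underbrace{\sigma',\dots,\sigma'}_{i},\underbrace{\sigma,\dots,\sigma}_{k-i};\ \sum_{l<i}\delta_l(\sigma)\Big),\qquad\text{where }\sigma\to\sigma'.$$

We encode vectors by the linear map
$$\langle y_0,\dots,y_m;v\rangle=D\Big(\sum_{i=0}^m y_iA^i+vA^k\Big).$$
It is injective on vectors with all $|y_i|\le k|E|$. These include all templates and all sums of at most $k$ symbols. On a symbol or a template, its absolute value is at most $DkVA^k=L/(10k)$.

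**The gap system.** The table arms are two *carriers* and $k$ *registers*, numbered $0,\dots,m$. Their allowed gaps are as follows.

- Each carrier allows $1$, and $L+\langle\phi\rangle$ for every symbol $\phi$.
- Register $0$ allows $kL+\langle\psi_0(\sigma)\rangle-2k-\mathbb I\{\sigma>0\text{ and }\sigma\text{ is marked}\}$ for every label $\sigma$.
- Register $i\ge1$ allows $kL+\langle\psi\rangle-h$ for every template $\psi$ of class $i$ and every integer $0\le h<D$.

All these gaps are below $M$, and all register gaps are within $L/10$ of $kL$. The $s$ threshold arms have threshold $\theta$.

**Runs and separators.** In this proof, a *run* is a maximal block of consecutive pulls of one carrier. A *separator* is the possibly empty block between two successive runs. Number them so that run $j$ follows separator $j$.

Let $t_j^-$ and $t_j^+$ be the positions just before and just after separator $j$, and let $h_j=t_j^+-t_j^--1$ be its size. Set
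$$x_j=t_{j+1}^+-t_j^-.$$
When the carriers alternate, $x_j$ is the gap of the other carrier across run $j$.

For positions $p$ in separator $j$ and $p'$ in separator $j'>j$, telescoping gives
$$\sum_{l=j}^{j'-1}x_l-(p'-p)=(p-t_j^-)+(t_{j'}^+-p')+\sum_{l=j+1}^{j'-1}(h_l+1).\tag{4}$$
Call this quantity the *excess*. If separators have at most $K-2$ letters, the excess lies strictly between $0$ and $(j'-j+1)K$. For $j'=j+k$ it is then below $D$. It equals $2k$ if separators $j,\dots,j+k$ all have size one.

**Proof of (a).** For each step $(e_u,v_u)$, write $k$ symbols of types $0,\dots,m$ with label $e_u$ and values
$$v_{u,0},\ \dots,\ v_{u,m-1},\ -\textstyle\sum_{l<m}v_{u,l}.$$
Then write them again with label $-e_u$. In the resulting sequence $\phi_0,\phi_1,\dots$, the sum $\phi_j+\dots+\phi_{j+k-1}$ is a template of class $j\bmod k$.

Build an infinite word that begins with separator $0$, as follows.

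- Put register $j\bmod k$ in separator $j$.
- If $e_u$ is marked, add a threshold arm to separator $2ku+1$, using the threshold arms in rotation.
- Alternate the carriers, and give run $j$ the length $L+\langle\phi_j\rangle-h_j-h_{j+1}-1>0$.

Then $x_j=L+\langle\phi_j\rangle$, so all carrier gaps are allowed. By (4), all register gaps are allowed too. In particular, the excess of register $0$ is $2k+1$ over the first half of a marked step, and $2k$ otherwise. Every table arm occurs among the first $M$ letters and has gaps below $M$.

Let $p_u$ be the position of register $0$ in separator $2ku$. Since $\psi_0(e)+\psi_0(-e)=0$, we have
$$p_{u+1}-p_u=P-\mathbb I\{e_u\text{ is marked}\}.\tag{5}$$
Successive pulls of a threshold arm belong to steps $u<u'$ with $u'-u\ge n$ and with $s-1$ marked steps in between. Their distance is at least $p_{u'}-p_{u+1}\ge(n-1)P-s=\theta$. Hence every prefix of the word is valid.

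**Proof of (b).** Take a valid word of length $W=(2R+7)M$.

*Step 1: the carriers alternate.* The $K-2$ other arms allow only gaps larger than $K$. A separator therefore has at most $K-2$ letters, all distinct. Two successive runs of the same carrier would produce a gap between $2$ and $K-1$, which is not allowed.

So the carriers alternate. Each run $j$ lying between two separators determines a unique symbol $\phi_j$ with $x_j=L+\langle\phi_j\rangle$. Write $\Psi_j=\phi_j+\dots+\phi_{j+k-1}$.

*Step 2: each register checks $k$ consecutive symbols.* Both carriers occur in the first $M$ letters and in the last $M$ letters. Every register occurrence in $(M,W-M]$ therefore lies in a separator. Consider successive occurrences $p<p'$ of register $i$ in this range, lying in separators $j<j'$.

- If $j'-j\le k-1$, then (4) gives $p'-p\le(k-1)L+L/10$.
- If $j'-j\ge k+1$, then (4) gives $p'-p\ge(k+1)\big(L-L/(10k)-2K\big)>kL+L/2$.

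Neither gap is allowed, so $j'=j+k$. The gap is then $kL+\langle\Psi_j\rangle$ minus an excess in $[0,D)$. Compare this with the allowed gaps, first modulo $D$ and then by injectivity of the encoding. We find that $\Psi_j$ is a template of class $i$. For $i=0$, the excess is also exactly the prescribed $2k$ or $2k+1$.

Call separator $j$ *inner* if $t_j^->2M$ and $t_j^+\le W-2M$. Each register occurs in $(M,2M]$ and in $(W-2M,W-M]$. Among the inner separators, it thus occupies exactly one residue class modulo $k$.

*Step 3: the registers appear in order.* Define sign patterns $\pi_z\in\{+,-\}^k$ for $z\in\mathbb Z_{2k}$. The pattern $\pi_0$ is all plus, and $\pi_{z+1}$ is obtained from $\pi_z$ by flipping coordinate $z\bmod k$. The Hamming distance between two patterns equals the distance between their indices on the cycle $\mathbb Z_{2k}$.

The first $k$ coordinates of a template of class $i$ have sign pattern $\pi_i$ or $\pi_{i+k}$. Templates of different classes are therefore different, so no inner separator contains two registers. The $k$ registers thus occupy distinct residue classes, and each inner separator contains exactly one register.

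For inner $j$, let $\pi_{z_j}$ be the sign pattern of $\Psi_j$. Separator $j$ then contains register $z_j\bmod k$. The first $k$ coordinates of $\Psi_j$ are nonzero, so its $k$ symbols have distinct types. If $j+1$ is also inner, it follows that $\phi_j$ and $\phi_{j+k}$ have the same type. The patterns of $\Psi_j$ and $\Psi_{j+1}$ can then differ only in the coordinate of that type.

Since $k\ge3$, any three consecutive inner separators contain distinct registers. Hence $z_{j+1}=z_j\pm1$ and $z_{j+2}\ne z_j$, so $z_j$ moves around the cycle in a fixed direction. Reversing the word preserves validity and reverses the order of the sums $\Psi_j$. We may therefore assume that $z_{j+1}=z_j+1$.

Renumber so that separator $0$ is the first inner separator with $z_j=0$. Then separator $j$ contains register $j\bmod k$, and $\phi_j$ has type $j\bmod k$.

The first inner separator has $t_j^-\le3M$, and any $2k$ consecutive numbers $x_j$ sum to less than $2M$. Thus $t_0^-\le5M$ and $t_{2kR}^+\le(2R+5)M$. Separators $0,\dots,2kR$ are therefore all inner.

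*Step 4: the symbols describe an execution.* Group the symbols into blocks of $k$, starting at $\phi_0$. By the templates of class $0$, the symbols in a block share a label and their values sum to zero.

Let two successive blocks have labels $\sigma,\sigma'$ and values $(v_l),(v'_l)$. The sum of $k$ symbols starting at type $i\ge1$ in the first block has last coordinate
$$\sum_{l\ge i}v_l+\sum_{l<i}v'_l=\sum_{l<i}(v'_l-v_l).$$
That sum is a template of class $i$. So $\sigma\to\sigma'$, and $\sum_{l<i}(v'_l-v_l)=\sum_{l<i}\delta_l(\sigma)$ for every $i\le m$. Taking differences gives $v'_l=v_l+\delta_l(\sigma)$ for all $l<m$.

The labels of the blocks are therefore $e_0,-e_0,e_1,-e_1,\dots$ for some walk $e_0,e_1,\dots$. The guards hold by the definition of a symbol. The blocks with positive labels thus give an execution of length $R$.

*Step 5: the execution is sparse.* Define $p_u$ as before. Equation (5) holds by Step 2.

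If $e_u$ is marked, register $0$ has excess $2k+1$ between separators $2ku$ and $2ku+k$. One of the separators $2ku,\dots,2ku+k$ must then contain a second letter, which can only be a threshold arm. This pull lies in $(p_u-K,p_{u+1})$. Different marked steps give different pulls, because their ranges of separators are disjoint.

If $s=0$, there is therefore no marked step. Otherwise, for any marked steps $u_0<\dots<u_s$, two of the corresponding pulls belong to the same threshold arm. Hence
$$(n-1)P-s=\theta<p_{u_s+1}-p_{u_0}+K\le(u_s-u_0+1)P+K.$$
Since $s+K<P$, this gives $u_s-u_0\ge n-2$. ∎

### A.4 Proof of Theorem 3

**Confidence bounds.** Fix a label $f$ and an integer $n\le T$. Blocks are chosen before they are played, so it is known before each pull whether it belongs to one of the first $n$ pieces labelled $f$. By Lemma 1, these pulls occur in the states specified by $f$.

Their centred rewards form a martingale difference sequence with at most $nw_f$ terms, each ranging in an interval of length one. By the Azuma–Hoeffding inequality, the probability that $n$ samples are collected and their mean differs from $\nu_f$ by more than $\sqrt{\Lambda w_f/n}$ is at most $2e^{-2\Lambda}$.

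Take a union bound over the at most $2KT^2$ pairs $(f,n)$. The last update of $U_f$ used at least $N_f/2$ samples. So, with probability at least $1-1/T$, at all times and for all $f$,
$$0\le U_f-\nu_f\le\min\Big\{w_f,\ 2\sqrt{2\Lambda w_f/N_f}\Big\}.$$
The failure event contributes at most $1$ to the regret.

**Regret.** On the good event, optimism shows that the block $B$ of each episode satisfies
$$\tilde r^*-\tilde r(B)\le\sum_f n_f(B)(U_f-\nu_f).$$
Fix a label $f$. For a given episode, write $n=n_f(B)$ and let $N$ be the value of $N_f$ at its start.

There are at most $\log_2(T+1)$ episodes with $n>N$. By (2), the label contributes at most $nw_f\le d/q_f$ in each of them.

In episodes with $1\le n\le N$, we have $n/\sqrt N\le(1+\sqrt2)(\sqrt{N+n}-\sqrt N)$. Their contributions therefore sum to at most $7\sqrt{\Lambda w_fN_f^{\rm end}}$, where $N_f^{\rm end}$ is the count after the last complete episode.

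Summing (2) over episodes gives $\sum_{f\in\mathcal F}q_fw_fN_f^{\rm end}\le T$ for each family $\mathcal F$. Depths within a family are distinct, so $\sum_{f\in\mathcal F}1/q_f\le1+\log d$. By the Cauchy–Schwarz inequality, each family contributes at most
$$7\sqrt{\Lambda T(1+\log d)}+d(1+\log d)\log_2(T+1).$$
Multiplying by the number of families, adding (1), and using $d\le\sqrt T$ proves the regret bound.

**Running time.** Each $U_f$ is updated at most $1+\log_2T$ times, so the algorithm plans $O(Kd\log T)$ times.

The planning objective is a sum over pulls. Credit a counted pull of $a$ in state $q>0$ with $U_{(a,+,q)}$. Credit a pull in state $-\ell$ with the change it causes in the sum of the $U_f$ over the pieces of the current run. This change depends only on the arm and on $\ell$.

After $t$ steps of a block, all future credits are determined by the last arm pulled and the last pull time of each other arm, recorded as $0$ if there is none. In particular, these data determine the length of the current run. Including $t$, there are at most $Kd^K$ such descriptions, each with $K$ successors. Dynamic programming therefore finds an optimal block in $O(K^3d^K)$ operations.

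All other work takes $\tilde O(1)$ time per pull. Computing rewards and indices to accuracy $T^{-2}$ adds $O(1)$ to the regret. The total running time is $\tilde O(T+K^4d^{K+1})$. ∎
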